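# Tight Instance-Dependent Regret Bounds for Multi-Pass Streaming Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with horizon $T$ in which $K$ arms arrive in a stream, at most $M$ arms can be stored, and $B$ passes are allowed. Li, Zhang, Wang and Li state that regret must exceed the benchmark $\sum_{\Delta_x>0}1/\Delta_x$ by a factor $T^{1/(B+1)}$, with no dependence on $K$. We determine the optimal factor up to logarithms for all $K\le T$ and $2\le M\le K/(256B)$, on instances with a unique optimal arm.

For constant memory and $K=T^\gamma$, the factor $T^{1/(B+1)}$ is correct below the threshold $\gamma=\frac{3(1-(2/3)^B)}{2(B+1)}$ and polynomially too large above it. For $B\ge2$ and $K\ge T^{7/12}$, the optimal factor is $(T/K)^{2/(2B+1)}$. Further phases lie in between. With two passes and constant memory, the exponent of $T$ is successively $\frac13$, $\frac{8-6\gamma}{19}$, $\frac{12-14\gamma}{23}$ and $\frac{2-2\gamma}{5}$. The lower bound hides a new staircase of means inside a step of an earlier one. The matching algorithm measures random subsets of the arms at many accuracies within each pass.

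## 1 Introduction

A bandit learner that can access every arm achieves regret $O(H\log T)$, where $H=\sum_{\Delta_x>0}1/\Delta_x$ and $\Delta_x$ is the gap of arm $x$. In the streaming model, the learner can pull only the few arms it has stored, and a discarded arm returns only in the next pass. The cost of this restriction is measured by the smallest factor $\rho$ such that some algorithm has regret at most $\rho H$ on every instance.

Agarwal, Khanna and Patil [AKP22] proved $\rho=\tilde O(T^{1/(B+1)})$. Li, Zhang, Wang and Li [LZWL23, Theorem 6] state a lower bound of the same order for memory $o(K/B)$, and ask about the remaining gap. For one pass and sufficiently long horizons, Ye, Zhang and Zhao [YZZ25] obtain $\Theta(\sqrt{T/M})$ when $M<2K/3$.

None of these factors involves $K$, although [LZWL23] stress that large action sets are the reason to study the model. Their argument describes a pass by a single number, the accuracy to which it identifies a good arm. With many arms a second number matters: how many arms can still lie well above the best value found so far. Tracking both numbers gives matching bounds.

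**Table 1.** The optimal factor $\rho$, up to logarithms, for $M\le K/(256B)$. For $B\ge2$, the previous upper bound [AKP22] and stated lower bound [LZWL23] are $T^{1/(B+1)}$ in every row. Here $\gamma_B=\frac{3(1-(2/3)^B)}{2(B+1)}$.

| Passes | Arms | Memory | Our LB and UB |
|---|---|---|---|
| any $B$ | any | any | $C^*$ of equation (2) |
| $B\ge2$ | $K\ge T^{7/12}$ | any | $(T/K)^{2/(2B+1)}$ |
| any $B$ | any | $M\ge T^{2/(3B+5)}$ | $\min\{(T/M)^{1/(B+1)},(T/K)^{2/(2B+1)}\}$ |
| fixed $B$ | $K=T^\gamma$, $\gamma<\gamma_B$ | $O(1)$ | $T^{1/(B+1)}$ |
| $2$ | $T^{5/18}\le K\le T^{11/32}$ | $O(1)$ | $T^{8/19}K^{-6/19}$ |
| $2$ | $T^{11/32}\le K\le T^{7/12}$ | $O(1)$ | $T^{12/23}K^{-14/23}$ |

**Our Contributions.** We define a recursion on the distribution of gaps, and prove a lower bound (Theorem 4) and an upper bound (Theorem 12) that are both governed by it. Together they determine $\rho$ up to logarithms throughout the memory range of [LZWL23]. Theorems 10 and 11 solve the recursion in the regimes of Table 1.

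These results locate the limit of the instance-dependent bound of [LZWL23], read on instances with a unique optimal arm of constant mean. With constant memory it holds up to logarithms below $\gamma_B$ and fails above $\gamma_B$.

They also show that the multi-pass answer is not the minimum of its two extreme rates. For $B=2$ and $K=\sqrt T$, those rates are $T^{1/3}$ and $T^{1/5}$. The true factor is $T^{5/23}$ with constant memory, and it falls to $T^{1/5}$ with memory $T^{2/11}$.

**Notations.** We write $[k]=\{1,\dots,k\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log T$. Implied constants are absolute, except that they may depend on parameters declared to be fixed.

## 2 Problem Setup

Let $2\le M<K\le T$ and $1\le B\le\log_2T$. Arm $x$ has rewards in $[0,1]$ with mean $\mu_x$. Put $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$. An instance consists of the reward distributions and an arrival order for each pass. The orders are fixed in advance and, as in [AKP22, LZWL23], may differ between passes.

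The learner knows $K,T,M,B$ and may be randomized. At any moment it may pull a stored arm, discard one, or advance the stream and store or skip the arm presented. It never stores more than $M$ arms. The game ends after $T$ pulls $x_1,\dots,x_T$, and $\mathrm{Regret}(\mathcal A)=\mathbb E\sum_t\Delta_{x_t}$. We study

$$\rho=\inf_{\mathcal A}\ \sup\ \frac{\mathrm{Regret}(\mathcal A)}{H},$$

where the supremum is over instances with a unique optimal arm $x^*$. On these instances $H\ge K-1$.

Our lower bound lets the learner remember its entire history, so it also covers learners that can delete arms from the stream. Our algorithm keeps $O(1)$ numbers per stored arm and $O(\log^3T)$ global counters.

**Definition 1 (Profile).** A *profile* is a function $n:(0,1]\to[M,K]$ with $n(1)=K$ such that $n(s)$ is nondecreasing and $n(s)/s$ is nonincreasing. The profile of an instance is

$$n(s)=\max\Big\{M,\ \sum_x\frac{s}{\max\{s,\Delta_x\}}\Big\}.$$

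Profiles are continuous. An instance has at most $n(s)$ arms of gap at most $s$.

**Definition 2 (Schedule).** Fix a profile $n$ and a target factor $C\ge1$. Start from $\epsilon_0=v_0=1$ and $N_1=K$. For $p=1,2,\dots$, set

$$P_p=\frac{C\,n(\epsilon_{p-1})}{\epsilon_{p-1}^2},\qquad r_p(s)=\frac{\max\{N_p,n(s)\}}{P_p\,s^2},$$

and define $\epsilon_p$, $v_p$ and $N_{p+1}$ by

$$r_p(\epsilon_p)=1,\qquad r_p(v_p)=\frac{n(v_p)}{M}=N_{p+1}.\tag{1}$$

Informally, $P_p$ is the number of pulls the learner can risk in pass $p$. That budget measures one in every $r_p(s)$ competing arms to accuracy $s$, so it measures all of them to accuracy $\epsilon_p$. Afterwards, about $N_{p+1}$ arms may still lie well above the best known value.

**Fact 3.** *The schedule is well defined. It satisfies $v_p\le\epsilon_p\le\epsilon_{p-1}$, $v_p\le v_{p-1}$, $P_p\le P_{p+1}$ and $v_p^2\ge M/P_p$.*

*Proof.* The function $r_p$ is continuous, strictly decreasing and unbounded near $0$. Inductively $N_p\le n(\epsilon_{p-1})$, so $r_p(\epsilon_{p-1})=1/C\le1$. Hence there is a unique $\epsilon_p\le\epsilon_{p-1}$, and $P_{p+1}\ge P_p$.

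Since $n/M\ge1$ is nondecreasing, there is a unique $v_p\le\epsilon_p$. From $N_{p+1}\le n(v_p)$ we get $r_{p+1}(v_p)\le r_p(v_p)$, so $v_{p+1}\le v_p$. The last claim follows from (1) and $r_p(v_p)\ge n(v_p)/(P_pv_p^2)$. ∎

The quantity that characterizes $\rho$ is

$$C^*=\inf\{C\ge1:\ P_{B+1}\ge T\text{ for every profile}\}.\tag{2}$$

## 3 Instance-Dependent Lower Bound

**Theorem 4.** *Let $K\ge256BM$ and $C\ge1$. If some profile has $P_{B+1}\le T$, then*

$$\rho=\Omega\Big(\frac{C}{B^{12}\log T}\Big).$$

The learner faces two obstacles. First, an arm that it has barely sampled may be optimal and may arrive last. This limits the number of pulls in a pass. Second, the means may rise in steps and stop rising at an unknown step. Each step looks like the last one while it is passing, so the learner must spread its pulls over all of them.

The actual last step therefore contains a set of arms that was neither stored nor sampled enough to detect a small change. We build the next staircase out of that set. It cannot be too large, since the learner could detect the change by measuring a few random arms accurately, or by storing one of them. Equation (1) gives the size that escapes both checks.

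### 3.1 Indistinguishable Instances

Fix the profile in Theorem 4 and put

$$\eta=\frac1{64B},\qquad \beta=\eta^7,\qquad R=\frac M\eta,\qquad m(s)=\max\{n(s),4R\}.$$

Then $m$ is a profile and $n\le m\le4n/\eta$. For $i\in[K]$, let $g(i)=\inf\{s:m(s)\ge i\}$. For $s\in(0,1]$ we have $g(i)\le s$ exactly when $i\le m(s)$.

**Lemma 5.** *Consider two Bernoulli instances with the same orders and with means in $[1/4,3/4]$. Suppose the means differ only on a set $X$, and by at most $s/2$. Let $\mathcal F$ be an event determined by the run up to a stopping time, on which $X$ has received at most $\eta^2/s^2$ pulls by that time. Then the two probabilities of $\mathcal F$ differ by at most $\eta$.*

### 3.2 The Hard Instances

A *configuration* consists of heights $h_x$ and a ceiling $a\ge\max_xh_x$. Arm $x$ is Bernoulli with mean $1/2+\eta h_x$, and its *depth* is $a-h_x$. The configuration is *$p$-regular* if all heights are at least $-1$, $0\le a\le2p$, and for every $s\in(0,1]$:

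- **(R1)** at most $(3p+1)m(s)$ arms have depth at most $s$;
- **(R2)** at least $\lfloor m(s)\rfloor$ arms have depth at most $(2p+1)s$.

The configuration with $a=0$ and $h_i=-g(i)$ for $i\in[K]$ is $0$-regular. We modify it with the following operation.

> **Staircase for pass $p$.** Take a $(p-1)$-regular configuration $(h,a)$ and a set $D$ with $|D|\le m(v_{p-1})$. Let $k=\lfloor m(v_p)\rfloor$ and $L=\lfloor|D|/(2k)\rfloor$. If $L\ge1$, put $w=\max\{v_p,g(Lk)\}$. Choose in $D$ disjoint *steps* $S_1,\dots,S_L$ of size $k$, and $Lk$ further *filler* arms. For $J\in[L]$, define the configuration $h^J$ as follows.
>
> 1. The ceiling is $a_J=a+Jw/L+v_p$.
> 2. For $j\le J$, the arms of $S_j$ have height $a+jw/L$.
> 3. The $i$-th filler has height $a_J-g(i)$.
> 4. All other heights are unchanged.

**Lemma 6.** *Each $h^J$ is $p$-regular. Its ceiling and all its modified heights lie in $[a-v_{p-1},\,a+2v_{p-1}]$.*

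For $1\le p\le B$, let $\sigma_p$ be the moment just after the last arm of pass $p$ is stored or skipped, or the end of the game if that comes first. Let $\sigma_0$ and $\sigma_{B+1}$ be the start and end of the game. Write $t_p$ for the number of pulls made by time $\sigma_p$.

**Definition 7.** Fix an algorithm. A *$p$-state* consists of a $p$-regular configuration, orders for the first $p$ passes, a set $D$, and an arm $y\notin D$, with the following properties.

- **(S1)** We have $\eta N_{p+1}/2\le|D|\le m(v_p)$. The arms of $D$ have depth at most $(2p+1)v_p$, and $y$ has depth at most $(2p+1)\epsilon_p$.
- **(S2)** The following event $\mathcal G_p$ has probability at least $1-10p\eta$: at time $\sigma_p$, no arm of $D\cup\{y\}$ is stored, $D$ has received at most $\eta^2/v_p^2$ pulls in total, and $y$ has received at most $\eta^2/\epsilon_p^2$.

For $p\le B$, an *extension* of a $(p-1)$-state uses either its configuration or one of the $h^J$, together with an order for pass $p$ that ends in $y$. Later orders are arbitrary. The only extension of a $B$-state is the state itself.

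In the next two lemmas, assume that $C\ge1/\beta$ and that, for a small absolute constant $c$, the algorithm satisfies

$$\mathrm{Regret}(\mathcal A)\le\frac{c\,C}{B^{12}\log T}\,H\quad\text{on every instance with a unique optimal arm.}\tag{3}$$

**Lemma 8.** *For $1\le p\le B+1$, every extension of a $(p-1)$-state satisfies $\mathbb P[\mathcal G_{p-1}\cap\{t_p>\beta P_p\}]\le2\eta$.*

**Lemma 9.** *For $1\le p\le B$, if a $(p-1)$-state exists, then a $p$-state exists.*

Lemma 9 produces a $B$-state, and Lemma 8 shows that none can exist. Appendix A contains the proofs.

## 4 Explicit Rates

Assume $K\ge256BM$. Theorem 4 and Theorem 12 below give

$$\boxed{\ \rho=\tilde\Theta(C^*).\ }$$

Indeed, $C^*$ is finite because $P_{B+1}\ge CK$, and Theorem 12 applies to all instances for some $C\le2C^*$. If $C^*>2$, Theorem 4 applies with $C=C^*/2$. Otherwise it applies with $C=1$, for which $P_{B+1}=K\le T$.

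**Theorem 10.** *Let $C_0=\min\{(T/M)^{1/(B+1)},(T/K)^{2/(2B+1)}\}$.*

*(a) Always $\rho=\tilde\Omega(C_0)$ and $\rho=\tilde O((T/M)^{1/(B+1)})$. Moreover, $\rho=\tilde\Theta(C_0)$ if $B=1$, or $K\ge T^{(2B+3)/(4B+4)}$, or $M\ge T^{2/(3B+5)}$.*

*(b) Fix $B$, $M$ and $\gamma\in(0,1]$, and let $K=\lceil T^\gamma\rceil$. If $\gamma<\gamma_B$, then $\rho=\tilde\Theta(T^{1/(B+1)})$. If $\gamma>\gamma_B$, then $\rho=\tilde O(T^{1/(B+1+\xi)})$ with $\xi=(\gamma-\gamma_B)/2$.*

**Theorem 11.** *For $B=2$ and $E=\max\{M,K/\sqrt C\}$,*

$$\min_nP_3=\min\Big\{C^3E,\ \max\big\{C^3M^2,\ C^{11/4}ME^{3/4},\ C^{5/2}M^{1/3}E^{7/6}\big\}\Big\}.$$

*Thus $\rho$ is, up to logarithms, the value of $C$ at which this expression equals $T$. In particular, for fixed $M$,*

$$\rho=\tilde\Theta(1)\cdot\begin{cases}T^{1/3},&K\le T^{5/18},\\ T^{8/19}K^{-6/19},&T^{5/18}\le K\le T^{11/32},\\ T^{12/23}K^{-14/23},&T^{11/32}\le K\le T^{7/12},\\ (T/K)^{2/5},&K\ge T^{7/12}.\end{cases}$$

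Appendix B proves both theorems. In the two middle phases, a staircase in the first pass alone gives only $C_0$. The tight bound needs a second staircase hidden inside it.

## 5 Upper Bound

**Theorem 12.** *For every $C\ge1$, there is a $B$-pass algorithm storing at most $M$ arms such that*

$$\mathrm{Regret}(\mathcal A)=O(BC\log^7T)\cdot H$$

*on every instance with a unique optimal arm whose profile satisfies $P_{B+1}\ge T$. The algorithm does not know the profile.*

The algorithm runs many *probes* in each pass. A probe has a rejection threshold, an accuracy, a rate at which it samples arms, and a hard budget of pulls.

Probes that examine every arm certify how far the best known value can be from $\mu^*$. They also certify a lower bound on $H$, and these two certificates set a safe budget for the next pass. Probes that examine few arms reach a finer accuracy. They ensure that few arms remain well above the best known value, so the next pass can reject most arms early. Appendix C gives the algorithm and its analysis.

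## 6 Related Work

**Streaming Bandits.** Minimax regret was studied for one pass in [MPK21, Wan23] and for several passes in [AKP22, LZWL23]. He, Ye and Zhang [HYZ25] determined it up to logarithms at every memory size, for long horizons. The results closest to ours are the instance-dependent bounds of [AKP22, LZWL23, YZZ25] described in the introduction.

We reuse several ideas from this line of work. Limiting exploration through a possibly optimal arm at the end of the stream appears in [MPK21, AKP22]. Choosing the hard instance pass by pass, with a likelihood argument, follows [HYZ25]. Rejecting arms against an estimate of $\mu^*$ is used in [AKP22], and running UCB on the retained arms is used in [YZZ25]. The new ingredients are the nested staircases, the recursion (1), and the budgeted probes that attain it.

**Pure Exploration Setting.** Streaming best-arm identification was introduced in [AW20]. Multi-pass algorithms and lower bounds appear in [JHTX21, AW24, KW25]. Our induction resembles that of [AW24] in tracking both what has been sampled and what is stored. Without memory constraints, random subsets of arms of geometrically varying sizes were used in [KJ20] to find good arms.

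**Learning in Streams.** Recent work considers arms in a sliding window [BWWZ26] and simultaneous limits on memory bits and batches [HLZH26]. Those models differ from the one studied here.

## 7 Discussion and Conclusion

We have determined the instance-dependent cost of streaming up to logarithmic factors, which we did not optimize. It depends polynomially on the number of arms, and already has four phases with two passes.

For $B\ge3$ outside the regimes of Theorem 10, the answer is (2) rather than a closed form. Only the values of $n$ at the points $\epsilon_p,v_p$ enter the schedule. Once their order and the outcome of each maximum are fixed, all constraints are linear in logarithms, so $\inf_nP_{B+1}$ can be computed from finitely many linear programs.

Our lower bound changes the order between passes, and our upper bound uses the uniqueness of the optimal arm. We leave open whether the same rates hold with one fixed order or with many tied optimal arms.

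## A Proof of the Lower Bound

All heights below lie in $[-1,2B+1]$, so all means lie in $[1/4,3/4]$. Whenever we apply Lemma 5 at scale $s$, heights change by at most $(2B+4)s$, so means change by at most $s/2$. Intermediate configurations may have tied optimal arms. We use (3) only in Section A.3, where the optimal arm is unique.

### A.1 Proof of Lemma 5

Truncate the run just before a pull of $X$ would exceed the allowance $\eta^2/s^2$. The truncated run determines $\mathcal F$. For means in $[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(\mu-\mu')^2$. By the chain rule, the divergence between the two truncated runs is at most $\frac43\eta^2$. Pinsker's inequality bounds their total variation distance by $\eta$. ∎

### A.2 Proof of Lemma 6

Since $Lk\le m(v_{p-1})$, we have $v_p\le w\le v_{p-1}$. Also $Lk\le m(w)$. The ceiling rises by at most $2w$, and modified heights lie between $a-w$ and the new ceiling. This gives the required ranges.

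For (R1), unmodified arms only get deeper, and at most $m(s)$ fillers have depth at most $s$. The raised steps have depths $v_p+tw/L$ for $0\le t<J$. They contribute no arms if $s<v_p$, and at most $Lk\le m(s)$ arms if $s>w$. For $v_p\le s\le w$, they contribute at most

$$k(1+sL/w)\le m(s)+s\,m(w)/w\le2m(s).$$

So the count grows by at most $3m(s)$.

For (R2), first let $s\ge w$. Unmodified arms get deeper by at most $2s$, and modified arms have depth at most $2s$. The old witnesses therefore still work. If $s<w$, then $s<v_p$ or $s<g(Lk)$, and in both cases $\lfloor m(s)\rfloor\le Lk$. The first $\lfloor m(s)\rfloor$ fillers are then witnesses. ∎

### A.3 Proof of Lemma 8

Write $\epsilon=\epsilon_{p-1}$ and $\mathcal F=\mathcal G_{p-1}\cap\{t_p>\beta P_p\}$. Form a new instance by raising $y$ to height $\epsilon$ above the ceiling of the extension. By (S1) and Lemma 6, its height changes by at most $(2p+2)\epsilon$.

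Now $y$ is the unique optimal arm, and any other arm of depth $d$ has gap $\eta(\epsilon+d)$. Split the depths into $[0,\epsilon]$, dyadic ranges up to $1$, and depths above $1$. There are $O(\log T)$ ranges, since $\epsilon^{-2}\le P_p\le T$. By (R1) and the monotonicity of $m(s)/s$, each contributes $O(B\,m(\epsilon)/(\eta\epsilon))$ to the new inverse-gap sum $H'$. For the last range this uses $K\le m(\epsilon)/\epsilon$. Hence

$$H'=O(B^3\log T)\,\frac{n(\epsilon)}{\epsilon}=O(B^3\log T)\,\frac{\epsilon P_p}{C}.$$

On $\mathcal F$, the arm $y$ is not stored at $\sigma_{p-1}$. It arrives last in pass $p$, or never again if $p=B+1$. So it receives at most $\eta^2/\epsilon^2$ pulls by time $\sigma_p$. This is at most $\beta P_p/2$, because $C\ge1/\beta$. The other pulls cost at least $\eta\epsilon\beta P_p/2$ in total.

By (3), the probability of $\mathcal F$ in the new instance is $O(c\,B^{-9}\eta^{-8})$, which is at most $\eta$ for small $c$. Lemma 5 with $X=\{y\}$ bounds its probability in the extension by $2\eta$. ∎

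### A.4 Proof of Lemma 9

Let $D,y$ belong to the given state. Put $\pi=1-10(p-1)\eta$, $v=v_p$ and $\epsilon=\epsilon_p$. Define $k,L$ as in the staircase, and let

$$d=\lfloor m(v)/R\rfloor,\qquad\bar L=\max\{L,1\},\qquad u=32\eta^5/v^2.$$

Since $R$ is an integer and $m(v)\ge4R$,

$$\frac dk\le\frac1R,\qquad d-1\ge\frac{m(v)}{2R}\ge\frac{\eta N_{p+1}}2.\tag{4}$$

By (S1), $\bar L\ge|D|/(4k)\ge\eta^2N_p/(32n(v))$. Combining this with $\bar L\ge1$ and (1) gives

$$\bar L\ge\frac{\eta^2\max\{N_p,n(v)\}}{32\,n(v)}=\frac{\eta^2P_pv^2}{32M},\qquad\text{so}\qquad\frac{\beta P_p}{\bar LR}\le\eta u.\tag{5}$$

**Step 1: hiding a set.** We find an extension and a set $W$ of $d$ arms, each of depth at most $(2p+1)v$, such that the event

$$\mathcal E=\{t_p\le\beta P_p,\ \text{and at time }\sigma_p\text{ the set }W\text{ has no stored arm and at most }u\text{ pulls}\}$$

has probability at least $\pi-8\eta$.

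*Case $L\ge1$.* In pass $p$, present $S_1,\dots,S_L$ in this order, then the remaining arms, with $y$ last. Run the algorithm on the full staircase $h^L$. By Lemma 5 with $X=D$, followed by Lemma 8,

$$\mathbb P_{h^L}[\mathcal G_{p-1}\cap\{t_p\le\beta P_p\}]\ge\pi-3\eta.$$

On this event pass $p$ is completed, because $\beta P_p<T$.

Independently of the run, choose a uniform $J\in[L]$ and a uniform $d$-subset $W\subseteq S_J$. Let $\tau_J$ be the moment just after the last arm of $S_J$ is stored or skipped in pass $p$. Fix a run in the event above.

- The set $W$ meets the memory at time $\tau_J$ with probability at most $Md/k\le\eta$.
- Each arm belongs to $W$ with probability at most $1/(LR)$. By (5) and Markov's inequality, $W$ has more than $u$ pulls by time $\sigma_p$ with probability at most $\eta$.

We can therefore fix $J$ and $W$ so that the following event $\mathcal F$ has probability at least $\pi-5\eta$ under $h^L$: the event $\mathcal G_{p-1}$ holds, $\tau_J$ is reached, and at that time $W$ has no stored arm and at most $u$ pulls.

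The means of $h^L$ and $h^J$ differ only on later steps and fillers. These arms lie in $D$, and on $\mathcal G_{p-1}$ they cannot be pulled between $\sigma_{p-1}$ and $\tau_J$. Lemma 5 at scale $v_{p-1}$ gives $\mathbb P_{h^J}[\mathcal F]\ge\pi-6\eta$.

On $\mathcal F$, no arm of $W$ is available during the rest of the pass. Lemma 8 applied to $h^J$ now gives $\mathbb P_{h^J}[\mathcal E]\ge\pi-8\eta$. We take the extension $h^J$, in which $W$ has depth $v$.

*Case $L=0$.* Keep the configuration and use any order ending in $y$. By (R2), there are $k$ arms of depth at most $(2p-1)v$. Choose $W$ as a uniform $d$-subset of them. Lemma 8 and the same two averaging bounds, both taken at time $\sigma_p$, give a fixed $W$ with $\mathbb P[\mathcal E]\ge\pi-4\eta$.

**Step 2: hiding an arm.** We choose a random arm $y'$, independently of the run, and consider a fixed run in $\mathcal E$.

If $N_p\ge n(\epsilon)$, then also $N_p\ge n(v)$, and (1) gives $N_{p+1}v^2=N_p/P_p=\epsilon^2$. Choose $y'$ uniformly from $W$. It is not stored at $\sigma_p$. By (4), its expected number of pulls by then is at most

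$$u/d\le64\eta^4/\epsilon^2\le\eta^3/\epsilon^2.$$

If $N_p<n(\epsilon)$, then $P_p=n(\epsilon)/\epsilon^2$. By (R2), we can choose $y'$ uniformly from $\lfloor m(\epsilon)\rfloor\ge\max\{R,n(\epsilon)/2\}$ arms of depth at most $(2p+1)\epsilon$. It is stored at $\sigma_p$ with probability at most $\eta$. Its expected number of pulls is at most $2\beta/\epsilon^2\le\eta^3/\epsilon^2$.

In both cases, $y'$ has more than $\eta^2/\epsilon^2$ pulls with probability at most $\eta$. Also $u\le\eta^2/v^2$. Hence for some fixed $y'$, the pair $(W\setminus\{y'\},y')$ satisfies (S2) with probability at least $\pi-10\eta$. Property (S1) follows from (4) and $v\le\epsilon$. ∎

### A.5 Proof of Theorem 4

First, $\rho\ge1/2$. Give a uniformly random arm reward $1$ and all others reward $0$. Until that arm is pulled, the run agrees with the run on the all-zero instance. As $T\ge K$, the average regret is at least $(K-1)/2=H/2$. This proves the theorem when $C<1/\beta$.

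Now let $C\ge1/\beta$, and suppose an algorithm satisfies (3). The initial configuration, with any arm as $y$ and all other arms as $D$, is a $0$-state. Lemma 9 gives a $B$-state, so $\mathbb P[\mathcal G_B]\ge54/64$. But $t_{B+1}=T>\beta P_{B+1}$, so Lemma 8 gives $\mathbb P[\mathcal G_B]\le2\eta$. This is a contradiction. ∎

## B Proof of the Explicit Rates

Write $E_p=n(\epsilon_p)$ and $E=\max\{M,K/\sqrt C\}$. Every profile has $r_1(s)=1/(Cs^2)$. Thus $\epsilon_1=C^{-1/2}$, $P_2=C^2E_1$ and $E_1\ge E$. For $p\ge2$, put $X_p=E_{p-1}/\max\{N_p,E_p\}\ge1$. Definition 2 gives $P_{p+1}=CP_p\min\{1,E_p/N_p\}$ and $\epsilon_p^2=\epsilon_{p-1}^2/(CX_p)$. Therefore

$$P_{B+1}=C^{B+1}E_1\prod_{p=2}^B\min\{1,E_p/N_p\}=C^{B+1}E_B\prod_{p=2}^BX_p.\tag{6}$$

Call a pass $p\ge2$ *slow* if $E_p<N_p$.

**Lemma 13.** *A slow pass satisfies $E_p\ge MN_p^2/\sqrt{CE_{p-1}}$ and $M^2N_p<C^2$.*

*Proof.* Let $N=N_p$ and $t=\epsilon_{p-1}/v_{p-1}$. Since $s^2r_{p-1}(s)$ is nondecreasing, (1) gives $t\ge\sqrt N$. We have $n(v_{p-1})=MN>E_p$, so $\epsilon_p<v_{p-1}$. Also $\epsilon_p^2=N\epsilon_{p-1}^2/(CE_{p-1})$. As $n(s)/s$ is nonincreasing,

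$$E_p\ge MN\frac{\epsilon_p}{v_{p-1}}=MNt\sqrt{\frac N{CE_{p-1}}}.$$

The first claim follows from $t\ge\sqrt N$. Substituting $E_{p-1}\le MNt$ instead gives $N>E_p\ge N\sqrt{Mt/C}$. Hence $M\sqrt N\le Mt<C$. ∎

### B.1 Proof of Theorem 10

**(a)** By (6), every profile has $P_{B+1}\ge C^{B+1}M$. Theorem 12 then gives the general upper bound.

Now take $C=C_0$, so that $C^{B+1}E=T$. The profile $\max\{M,Ks\}$ has $E_1=E$, so $P_{B+1}\le T$ and Theorem 4 applies.

For tightness we show that every profile has $P_{B+1}\ge T$. This follows from (6) if no pass is slow, which covers $B=1$.

- If $M\ge T^{2/(3B+5)}$, then $C^2\le M^3$. A slow pass would have $N_p>M$, contradicting Lemma 13.
- If $K\ge T^{(2B+3)/(4B+4)}$, then $CT\le K^2$. A slow pass has $K\epsilon_p\le E_p<C^2$, so $P_{B+1}\ge P_{p+1}\ge CK^2/E_p>K^2/C\ge T$.

**(b)** Put $e_p=1-(2/3)^{B-p}$. Then $e_{p+1}=(3e_p-1)/2$, $e_B=0$ and $(B+1)\gamma_B=e_1+1/2$.

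Suppose $\gamma<\gamma_B$, and take $C=(T/M^B)^{1/(B+1)}$. We build a profile from right to left, maintaining $E_p/M\le C^{e_p}$. On $[\epsilon_1,1]$, set $n(s)=\max\{M,Ks\}$. This satisfies the invariant for large $T$.

Given $n$ on $[\epsilon_p,1]$ with $p<B$, keep it equal to $E_p$ down to $v=\epsilon_p\sqrt{M/E_p}$. Then (1) gives $v_p=v$ and $N_{p+1}=E_p/M$, so $X_{p+1}\le M$. Continue with $n(s)=\max\{M,E_ps/v\}$ down to the resulting root $\epsilon_{p+1}$. Since $\epsilon_{p+1}\le\epsilon_p/\sqrt C\le v$,

$$E_{p+1}/M\le\max\{1,(E_p/M)^{3/2}/\sqrt C\}\le C^{e_{p+1}}.$$

Thus $E_B=M$, and we set $n=M$ below $\epsilon_B$. By (6), $P_{B+1}\le C^{B+1}M^B=T$. Theorem 4 and part (a) give the claim.

Suppose $\gamma>\gamma_B$, and take $C=T^{1/(B+1+\xi)}$. If some profile has $P_{B+1}<T$, then (6) shows that $E_B$ and all $X_p$ are at most $C^\xi$. A pass that is not slow has $E_p=E_{p-1}/X_p$. By Lemma 13, a slow pass has $E_p\ge E_{p-1}^{3/2}/(X_p^2\sqrt C)$. With $f_p=\log_CE_p$, both cases give

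$$f_{p-1}\le\max\{f_p,(2f_p+1)/3\}+2\xi.$$

Backward induction from $f_B\le\xi$ yields $f_1\le e_1+2B\xi$. Hence

$$(B+1)\gamma\le\log_CK\le f_1+\tfrac12\le(B+1)\gamma_B+B(\gamma-\gamma_B),$$

a contradiction. So Theorem 12 applies to every instance. ∎

### B.2 Proof of Theorem 11

For $F\ge M$, define

$$\Phi(F)=\min_{(F/M)^{2/3}\le N\le F/M}\ \max\{C^3MF/N,\ C^{5/2}MN\sqrt F\}.$$

The first term decreases in $N$, the second increases, and their product is constant. So $\Phi(F)$ is the largest of three values: the first term at the right endpoint, the geometric mean of the terms, and the second term at the left endpoint. That is,

$$\Phi(F)=\max\{C^3M^2,\ C^{11/4}MF^{3/4},\ C^{5/2}M^{1/3}F^{7/6}\}.$$

Consider any profile. If pass 2 is not slow, then $P_3\ge C^3E$. If it is slow, put $N=N_2$. From $Nv_1^2=\epsilon_1^2$ and $n(v_1)=MN$, we get $MN\le E_1\le MN^{3/2}$. Also $E_2\ge\max\{M,MN^2/\sqrt{CE_1}\}$ by Lemma 13. Therefore

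$$P_3=C^3E_1E_2/N\ge\Phi(E_1)\ge\Phi(E).$$

Conversely, the profile $\max\{M,Ks\}$ has $P_3\le C^3E$. Next, let $N$ attain $\Phi(E)$, put $v=(CN)^{-1/2}$, and take

$$n(s)=\max\{M,\ Ks,\ MN\min(1,s/v)\}.$$

Since $Kv\le E/\sqrt N\le MN\le E$, this is a profile with $E_1=E$, $v_1=v$ and $N_2=N$. It satisfies $n(s)\le\max\{M,MNs/v\}$ and $\epsilon_2^2\ge N/(C^2E)$. Hence

$$P_3\le\max\Big\{\frac{CM}{\epsilon_2^2},\ \frac{CMN}{v\epsilon_2}\Big\}\le\Phi(E).$$

This proves the formula, which is continuous and increasing in $C$. For fixed $M$, it has order

$$\max\Big\{C^3,\ \min\big\{C^{5/2}K,\ \max\{C^{19/8}K^{3/4},\ C^{23/12}K^{7/6}\}\big\}\Big\}.$$

Setting this equal to $T$, with $K=T^\gamma$, gives the exponent

$$\min\Big\{\frac13,\ \max\Big\{\frac{2-2\gamma}5,\ \min\Big\{\frac{8-6\gamma}{19},\frac{12-14\gamma}{23}\Big\}\Big\}\Big\}.$$

Its breakpoints are $5/18$, $11/32$ and $7/12$. ∎

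## C Algorithm and Proof of the Upper Bound

We may assume that $CK<T$ and that $T$ exceeds an absolute constant. Otherwise the trivial regret bound $T$ is $O(CH)$.

### C.1 Algorithm Description

Let $\lambda=\lceil3\log_2T\rceil$, and call the elements of $\mathcal S=\{2^{-i}:0\le i\le\lambda\}$ *scales*. Each stored arm has a score $b_x$, which serves as a lower confidence bound.

> **Test$(x,z,\delta)$.** For $s=1,\frac12,\dots,\delta$: take $2\lambda/s^2$ fresh pulls of $x$, let $l$ be their average minus $s/2$, and set $b_x\leftarrow\max\{b_x,l\}$. Stop if $l+2s<z$.

In a pass, let $b^*$ be the largest score. For each scale $s$, let $c_s$ count the arms of the pass with $\lfloor b_x/s\rfloor\ge\lfloor b^*/s\rfloor-1$. This count includes every arm with $b_x\ge b^*-s$, and only arms with $b_x>b^*-2s$. Since the running maximum only increases, two counters per scale maintain $c_s$ exactly.

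> **Algorithm 1: Multi-Pass Budgeted Probing**
>
> Set $\ell=0$ and $\hat P=CK$. For $p=1,\dots,B$:
>
> 1. Let $\delta_0$ be the largest scale at most $\sqrt{M/\hat P}$. Run Test$(x,\ell,\delta_0)$ on each stored arm. Replace $\ell$ by the maximum of $\ell$ and their scores, and empty the memory.
> 2. Create a probe $(z,\delta,q)$ for all $\delta,q\in\mathcal S$ and all thresholds $z=\ell+js\le1$ with $s\in\mathcal S$ and $j\in\{0,\dots,8\}$. Give each probe a budget of $c_0\lambda^3\hat P$ pulls, where $c_0$ is a large constant.
> 3. For each arriving arm $x$, set $b_x=0$ and draw $U_x$ uniformly from $[0,1]$. Every live probe with $U_x\le q$ runs Test$(x,z,\delta)$. A probe dies when it would exceed its budget, and its unfinished batch is ignored. For each $q\in\mathcal S$, *list $q$* retains the highest-scoring arms with $U_x\le q$. Its capacity is $\lfloor M/2\rfloor$ for $q=1$ and $\lfloor M/(4\lambda)\rfloor$ otherwise.
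> 4. After the pass, set $\ell\leftarrow\max\{\ell,b^*\}$. Let $\hat\epsilon$ be the least $\delta$ for which some probe $(z,\delta,1)$ with $z\le b^*+\delta$ is alive, or $1$ if there is none.
> 5. If $c_{\hat\epsilon}\le M/2$, run UCB1 on list $1$ until the game ends.
> 6. Otherwise, set $\hat H=\max_{s\in\mathcal S,\,s\ge\hat\epsilon}c_s/s$ and $\hat P=8\lambda C\hat H/\hat\epsilon$. If $\hat P\ge T$ or $p=B$, play an arm of score $b^*$ until the game ends.

The lists hold at most $M-1$ arms, which leaves a slot for the arriving arm. Each pass has $O(\lambda^3)$ probes.

### C.2 Theoretical Analysis

Call a run *clean* if every completed batch at every scale $s$ gives $\mu_x-s\le l\le\mu_x$. By Hoeffding's inequality, this fails with probability at most $2Te^{-\lambda}\le2T^{-3}$. On a clean run, $b_x\le\mu_x$ and $\ell\le\mu^*$.

We also use the following form of the Chernoff bound. If $Y$ is a sum of independent variables in $[0,t]$, then

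$$\mathbb P[Y>2\,\mathbb EY+\lambda t]\le e^{-\lambda}.\tag{7}$$

It follows from $\mathbb Ee^{Y/t}\le e^{(e-1)\mathbb EY/t}$.

**Lemma 14.** *Let $\omega=\max\{\delta,z-\mu_x\}$. On a clean run, Test$(x,z,\delta)$ uses $O(\lambda/\omega^2)$ pulls. If it is not interrupted, it ends with $b_x\ge\mu_x-\omega$.*

*Proof.* If the stopping rule fires at scale $s$, then $s<z-\mu_x$. If the test proceeds from scale $2s$ to scale $s$, then $z-\mu_x\le4s$. So the last scale of an uninterrupted test lies in $[\omega/4,\omega]$. The batch sizes grow geometrically. ∎

**Lemma 15.** *On a clean run, each completed pass has $b_{x^*}\ge\mu^*-\hat\epsilon$. If Step 5 starts UCB1, then list $1$ contains $x^*$. If Step 6 is reached, then $\hat H\le6H$. The total regret of all tests is $O(B\lambda^7CH)$.*

*Proof.* The first claim is trivial when $\hat\epsilon=1$. Otherwise, the probe defining $\hat\epsilon$ has $z\le\mu^*+\hat\epsilon$, and Lemma 14 applies. It follows that $c_{\hat\epsilon}$ counts every arm with score at least $b_{x^*}$, which proves the second claim.

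In Step 6, $c_s\ge c_{\hat\epsilon}\ge2$ for all scales $s\ge\hat\epsilon$. Each arm counted by $c_s$ has gap at most $3s$, and at most one of them is optimal. So $H\ge(c_s-1)/(3s)\ge c_s/(6s)$.

Thus every pass starts with $\ell\ge\mu^*-\hat\epsilon$ and $\hat P\hat\epsilon=O(\lambda CH)$, where $\hat\epsilon$ comes from the previous pass and equals $1$ initially. All thresholds are at least $\ell$. By Lemma 14, a test of an arm with $\Delta_x\ge2\hat\epsilon$ has regret $O(\lambda/\Delta_x)$. Every other pull costs at most $2\hat\epsilon$. Each probe therefore has regret

$$O(\lambda H+\lambda^3\hat P\hat\epsilon)=O(\lambda^4CH).$$

Step 1 uses $O(\lambda\hat P)$ pulls and obeys the same bound. Summing over probes and passes completes the proof. ∎

The next lemma uses the schedule of the instance's own profile.

**Lemma 16.** *With probability $1-O(T^{-3})$, the run is clean and every execution of Step 6, in a pass $p$, sets $\hat P\ge P_{p+1}$.*

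*Proof.* Let $\theta=\mu^*-\ell$ after Step 1 of pass $p$. We show inductively that at this moment

$$\hat P\ge P_p,\qquad|\{x:\Delta_x<\theta/2\}|\le128\lambda^2\max\{N_p,n(v_p)\}.\tag{8}$$

Both statements hold for $p=1$, since $N_1=K$. Assume (8) for a pass $p$ that is completed. A pass begins only if $\hat P<T$, so Fact 3 gives $v_p\ge T^{-1/2}$.

*A good threshold.* If $\theta\ge4\cdot2^{-\lambda}$, take the largest scale $s\le\theta/4$ and put $z=\ell+\lfloor\theta/s\rfloor s$. This threshold is used in Step 2, and $0\le\mu^*-z\le\theta/4$. Otherwise put $z=\ell$, so that $2(\mu^*-z)\le v_p$. In both cases, all but $O(\lambda^2)\max\{N_p,n(v_p)\}$ arms satisfy $z-\mu_x\ge\Delta_x/2$.

For $s\in[v_p,1]$, let $\delta(s)$ be the largest scale at most $s$. We have $\sum_x\max\{s,\Delta_x\}^{-2}\le n(s)/s^2$. The pull bounds of Lemma 14 for Test$(x,z,\delta(s))$, summed over all arms, are therefore

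$$O(\lambda^3)\,\frac{\max\{N_p,n(s)\}}{s^2}=O(\lambda^3)\,P_p\,r_p(s).\tag{9}$$

The constant here does not depend on $c_0$ or $p$. Since $z\le\mu^*$, an arm that completes this test has

$$b_x\ge\mu^*-2\max\{\delta(s),\Delta_x\}.\tag{10}$$

*The full probe.* Let $\delta=\delta(\epsilon_p)$. As $r_p(\epsilon_p)=1$, the probe $(z,\delta,1)$ survives when $c_0$ is large. Its test of $x^*$ gives $b^*\ge\mu^*-\delta\ge z-\delta$. Hence $\hat\epsilon\le\delta\le\epsilon_p$.

By (10), and because $c_1$ counts all arms, each arm $x$ is counted by some $c_s$ with $\delta\le s\le4\max\{\delta,\Delta_x\}$. If Step 6 is reached, this gives

$$\sum_x\frac1{\max\{\epsilon_p,\Delta_x\}}\le4(\lambda+1)\hat H,\qquad\frac M{\epsilon_p}\le\frac{2c_{\hat\epsilon}}{\hat\epsilon}\le2\hat H.$$

So $n(\epsilon_p)/\epsilon_p\le8\lambda\hat H$, and the new $\hat P$ is at least $P_{p+1}$.

*The sparse probe.* It remains to prove the second part of (8) if pass $p+1$ begins. Let $q$ be the largest scale at most $1/(64\lambda N_{p+1})$, and call $x$ *sampled* if $U_x\le q$. We may assume $K>128\lambda^2N_{p+1}$, since otherwise there is nothing to prove.

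The threshold $z$ is determined before the variables $U_x$ are drawn. Apart from unclean runs, each of the following statements fails with probability at most $e^{-\lambda}$.

1. *The probe $(z,\delta(v_p),q)$ survives.* By (9) and $r_p(v_p)=N_{p+1}$, the pull bounds of the sampled arms have expected sum $O(\lambda^3P_p)$. Each is $O(\lambda/v_p^2)=O(\lambda P_p)$, so (7) applies.
2. *A best sampled arm $x^\circ$ exists, and at most $128\lambda^2N_{p+1}$ arms have gap below its gap $\Delta^\circ$.* The probability of missing all of the best $\lceil\lambda/q\rceil$ arms is at most $e^{-\lambda}$.
3. *At most $M/(16\lambda)+\lambda$ sampled arms have gap at most $2v_p$.* Their expected number is at most $2q\,n(v_p)\le M/(32\lambda)$, so (7) applies.

Assume all three, and let $\theta'$ be the value of $\theta$ in pass $p+1$. By (10), $\theta'/2\le\max\{v_p,\Delta^\circ\}$. There are three cases.

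- If $\Delta^\circ\ge v_p$, statement 2 gives (8).
- If $\Delta^\circ<v_p$ and $M<16\lambda^2$, then at most $n(v_p)=MN_{p+1}\le16\lambda^2N_{p+1}$ arms have gap below $\theta'/2$.
- If $\Delta^\circ<v_p$ and $M\ge16\lambda^2$, then every arm with score at least $b_{x^\circ}$ has gap at most $2v_p$. By statement 3, at most $M/(8\lambda)$ such arms are sampled, so list $q$ retains $x^\circ$. Step 1 of the next pass tests it with $\delta_0\le\sqrt{M/P_{p+1}}\le v_{p+1}$. Lemma 14 gives $\theta'/2\le\max\{\Delta^\circ,v_{p+1}\}$. The number of arms with smaller gap is at most $\max\{128\lambda^2N_{p+1},n(v_{p+1})\}$, which gives (8).

A union bound over the passes completes the proof. ∎

**Proof of Theorem 12.** The failure event of Lemma 16 contributes $O(1)$ to the expected regret. Outside it, Lemma 15 bounds the regret of all tests, including when the game ends during a pass.

If Step 5 starts UCB1, then $x^*$ is among its arms. By [ACF02, Theorem 1], its expected regret is at most

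$$\sum_{\Delta_x>0}\Big(\frac{8\ln T}{\Delta_x}+\big(1+\tfrac{\pi^2}3\big)\Delta_x\Big)=O(\lambda H).$$

If Step 6 commits to an arm, then $\hat P\ge T$. For $p<B$ this is the rule for committing, and for $p=B$ it follows from Lemma 16 and $P_{B+1}\ge T$. The chosen arm has gap at most $\hat\epsilon$, so its regret is at most

$$T\hat\epsilon\le\hat P\hat\epsilon=8\lambda C\hat H\le48\lambda CH.$$

The total expected regret is $O(B\lambda^7CH)$. ∎
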